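# On the Stability of Strict Differentiability in Banach Spaces

Claude

*Autonomous unpublished manuscript*

A continuous function is strictly differentiable throughout an open set exactly when its Fréchet subdifferential has a norm-continuous selection there. We ask whether a continuous function whose Fréchet ε-subdifferential has such a selection must be uniformly close to a strictly differentiable one. Both answers occur among non-Asplund spaces. On $\ell_1$, and on every countable $\ell_1$-sum of spaces with separable duals, the distance on the unit ball is at most ε. On every Banach space containing $L^1$, in particular on $C[0,1]$, $L^1$ and $L^\infty$, some uniform limit of such functions with $\varepsilon\to0$ stays at distance $1/2$ from the strictly differentiable functions on the unit ball. On $\ell_p(\ell_1)$, $1<p<\infty$, we construct a limit of the same kind that is Lipschitz on bounded sets and cannot be uniformly approximated by strictly differentiable functions on any ball. It nevertheless satisfies the sum rule inclusion for the limiting subdifferential with every lower semicontinuous function.

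*Keywords:* Strict differentiability, Fréchet ε-subgradients, non-Asplund spaces, smooth approximation, sum rules

*Mathematics Subject Classification:* Primary 49J52; Secondary 46G05, 46B20

## 1. Introduction

Sequential limits of Fréchet subgradients have a full calculus in Asplund spaces [13]. Mordukhovich and Shao [12] showed that a part of this calculus survives in arbitrary Banach spaces, mostly when one of the components is strictly differentiable. Their motivating examples were $C$, $L^1$ and $L^\infty$. They stressed that in this generality the limits must be formed from ε-subgradients, and that one cannot put $\varepsilon=0$.

The same issue can be raised for the smooth component. The proof of the sum rule in [12, Theorem 3.1] uses strict differentiability through a single estimate: near the reference point, the function is a linear functional plus a function with a small Lipschitz constant. That constant is then absorbed into ε. At a fixed level of accuracy, the natural summands are therefore the functions that are locally linear up to an ε-Lipschitz error. Up to an arbitrarily small change of ε, these are the continuous functions whose Fréchet ε-subdifferential admits a continuous selection. We call them *ε-smooth*. Do they form an essentially larger class, or *is every ε-smooth function, for small ε, uniformly close to a strictly differentiable one?*

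This is a stability question in the sense of Hyers [8]. It is trivial in spaces with separable duals, where every continuous function is a uniform limit of $C^1$ functions [2, 3]. That result, like most of smooth approximation theory [7], rests on smooth bump functions. These do not exist on $\ell_1$ or $C[0,1]$ [9], nor on any other non-Asplund space [5, 10]. In such spaces the norm itself cannot be approximated, and local approximations cannot be glued by smooth partitions of unity.

We have not found the question in the literature. The closest work known to us that dispenses with bump functions is due to Atkin [1], who extends functions that are already smooth. Approximate Fréchet differentiability at individual points was studied by Lindenstrauss and Preiss [11]. A calculus for certain non-Asplund spaces, based on a modified subdifferential, was developed in [6].

We show that the answer depends on the space and is not governed by the Asplund property. It is positive, with an optimal pointwise estimate, on $\ell_1$. It is negative on every space containing $L^1$, and hence on all three spaces named in [12]. On those spaces even a uniform limit of ε-smooth functions with $\varepsilon\to0$ need not be a uniform limit of strictly differentiable functions. The limit we obtain there is continuous. On $\ell_p(\ell_1)$, $1<p<\infty$, we obtain one that is Lipschitz on bounded sets and obeys the sum rule inclusion with every lower semicontinuous (l.s.c.) function.

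Section 2 contains definitions and preliminary facts. Section 3 proves the stability theorem and applies it to Fréchet differentiable functions. Section 4 contains the main counterexample and settles the question for several families of classical spaces. Section 5 treats the Lipschitzian example and its sum rule.

All spaces are real Banach spaces, and $B(x,r)$ is the open ball. A space *contains* $Z$ if it has a subspace isomorphic to $Z$. We write $L^1=L^1[0,1]$, and $C^1$ means continuously Fréchet differentiable.

Ekeland's principle [4] is used in the following form. Let $H$ be l.s.c. and bounded below on a complete metric space, let $H(a)<\infty$, and let $\eta>0$ (the *slope*). Then there is $b$ such that
$$H(b)+\eta\, d(a,b)\le H(a),\qquad H(u)\ge H(b)-\eta\, d(u,b)\quad\text{for all }u .$$

## 2. Basic definitions and preliminary facts

Let $f$ be finite at $x\in X$ and let $\varepsilon\ge0$. The *Fréchet ε-subdifferential* of $f$ at $x$ is the convex set
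$$\hat\partial_\varepsilon f(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{u\to x}\frac{f(u)-f(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge-\varepsilon\Big\}.$$
If $f$ is l.s.c. around $\bar x$ and finite there, its *limiting subdifferential* $\partial f(\bar x)$ consists of the weak-star limits of sequences $x_k^*\in\hat\partial_{\varepsilon_k}f(x_k)$ with $\varepsilon_k\downarrow0$, $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$; see [12, (2.5)].

The function $f$ is *strictly differentiable* at $\bar x$ with derivative $x^*$ if, for every $\delta>0$, the function $f-x^*$ is δ-Lipschitz near $\bar x$. It suffices to find such a functional $x^*_\delta$ for each δ separately, since then $\|x^*_\delta-x^*_{\delta'}\|\le\delta+\delta'$. Strict differentiability at all points of an open set is equivalent to being $C^1$ there.

**Definition 2.1.** Let $U\subset X$ be open and let $f:U\to\mathbb R$.

(i) The function $f$ is *ε-smooth* if it is continuous and there is a norm-continuous mapping $V:U\to X^*$ with $V(x)\in\hat\partial_\varepsilon f(x)$ for all $x\in U$. We call $V$ an *ε-gradient field* of $f$.

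(ii) The function $f$ is *asymptotically smooth* if it is the uniform limit on $U$ of $\varepsilon_k$-smooth functions with $\varepsilon_k\to0$.

**Proposition 2.2.**

(i) *Let $f$ be ε-smooth on $U$ with field $V$, and let $[a,b]\subset U$. Then*
$$\Big|f(b)-f(a)-\int_0^1\langle V(a+t(b-a)),b-a\rangle\,dt\Big|\le\varepsilon\|b-a\|. \tag{2.1}$$
*In particular, $f-V(\bar x)$ is $\varepsilon'$-Lipschitz near $\bar x$ for all $\bar x\in U$ and $\varepsilon'>\varepsilon$.*

(ii) *If each point of $U$ has a neighborhood on which $f-x^*$ is ε-Lipschitz for some $x^*\in X^*$, then $f$ is ε-smooth.*

**Proof.** The continuous function
$$s\mapsto f(a+s(b-a))-\int_0^s\langle V(a+t(b-a)),b-a\rangle\,dt+\varepsilon s\|b-a\|$$
has nonnegative lower right Dini derivative, so it is nondecreasing. This gives one half of (2.1), and interchanging $a$ and $b$ gives the other. For (ii), combine the functionals $x^*$ by a continuous partition of unity and use the convexity of $\hat\partial_\varepsilon f(x)$. □

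Thus the 0-smooth functions are the $C^1$ functions. By (i), an ε-smooth function also satisfies
$$\hat\partial_\delta(f+\psi)(x)\subset V(x)+\hat\partial_{\delta+\varepsilon}\psi(x)$$
for every $\psi$ finite at $x$ and every $\delta\ge0$. This is the estimate behind the sum rule in [12].

The obstruction to smooth approximation comes from the following minimum principle. Case (i) is classical, and case (ii) is a variant of the rough norm argument of [5, 10].

**Lemma 2.3.** *Suppose that either*

(i) *$Y$ is not Asplund and $\Sigma$ is its unit sphere, or*

(ii) *$Y=L^1$ and $\Sigma=\{y\mid |y|=1\text{ a.e.}\}$.*

*Then $\inf_\Sigma h\le h(0)$ for every bounded $C^1$ function $h$ on $B(0,2)\subset Y$.*

**Proof.** (i) Suppose that $h\ge h(0)+2\eta$ on Σ for some $\eta>0$. Take a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(h(0))=1$ and $\chi=0$ on $[h(0)+\eta,\infty)$. The function equal to $\chi\circ h$ on the unit ball and to zero elsewhere is $C^1$, nonzero, and has bounded support. A space carrying such a function is Asplund [5], a contradiction.

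(ii) Let $M\subset L^1$ be the closed set of functions with values in $\{-1,0,1\}$, and let $\eta>0$. Apply Ekeland's principle to $h-2\eta\|\cdot\|$ on $M$, starting from $0$ with slope η. The resulting point $y$ satisfies $h(y)\le h(0)+2\eta$. For every measurable $A\subset\{y=0\}$ it also satisfies
$$h(y\pm1_A)-h(y)\ge\eta\|1_A\|$$
with both signs. For $A$ of small positive measure this contradicts the differentiability of $h$ at $y$. Hence $y\in\Sigma$, and η was arbitrary. □

## 3. Stability in $\ell_1$-sums

In this section we construct a $C^1$ function from an ε-gradient field by integrating the field along a path that adds one coordinate at a time. The field is smoothed only along finite sums of coordinate spaces. Its lack of smoothness in the remaining directions is multiplied by the length of the remaining part of the path, which tends to zero.

**Theorem 3.1.** *Let $X=(\sum_{n\ge1}E_n)_{\ell_1}$, where each $E_n$ has a separable dual. Let $U=B(0,R)$ with $0<R\le\infty$, and let $f$ be ε-smooth on $U$. Then for every $\varepsilon'>\varepsilon$ there is a function $h$, strictly differentiable at every point of $U$, such that*
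$$|f(x)-h(x)|\le\varepsilon'\|x\|\quad\forall x\in U. \tag{3.1}$$

**Proof.** Let $V$ be an ε-gradient field of $f$ and put $\eta=\varepsilon'-\varepsilon$. Write $x=\sum x_n$ with $x_n\in E_n$. Let $P_n$ be the natural projection onto $X_n=E_1\oplus\dots\oplus E_n$, with $P_0=0$.

First we find a locally Lipschitzian $W:U\to X^*$ with $\|W-V\|\le\eta$ whose restriction to each $U\cap X_n$ is $C^1$. On a space with separable dual, the equivalent norms that are $C^1$ away from the origin are dense among all equivalent norms [3, Chapter II]. Choose such norms on $E_n$ with $\|\cdot\|\le|\cdot|_n\le2\|\cdot\|$. For $r>0$ put
$$\nu_r(x):=\sum_{n\ge1}\big(|x_n|_n^2+4^{-n}r^2\big)^{1/2}.$$
This function is 2-Lipschitz, is $C^1$ on every translate of every $X_n$, and satisfies $\|x\|\le\nu_r(x)\le2\|x\|+r$.

Cover $U$ by countably many balls $B(a_j,r_j)$ such that $B(a_j,4r_j)\subset U$ and $\|V-V(a_j)\|\le\eta$ on $B(a_j,4r_j)$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. Define
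$$b_j(x):=\chi\big(\nu_{r_j}(x-a_j)/r_j\big),\qquad \theta_j:=b_j\prod_{i<j}(1-b_i). \tag{3.2}$$
Then $b_j=1$ on $B(a_j,r_j)$ and $b_j=0$ outside $B(a_j,4r_j)$. Hence $(\theta_j)$ is a locally finite partition of unity on $U$, and $W:=\sum_j\theta_jV(a_j)$ has the required properties.

Now put $\gamma_n(x,t):=P_{n-1}x+tx_n$ for $0\le t\le1$. This is a linear contraction in $x$ with values in $X_n$. Therefore
$$h_n(x):=\int_0^1\langle W(\gamma_n(x,t)),x_n\rangle\,dt$$
is a $C^1$ function on $U$. By (2.1),
$$|f(P_nx)-f(P_{n-1}x)-h_n(x)|\le\varepsilon'\|x_n\| .$$
Since $f(P_nx)\to f(x)$, the series $h:=f(0)+\sum_nh_n$ converges and satisfies (3.1).

It remains to prove strict differentiability at a given $\bar x\in U$. Let $W$ be $L$-Lipschitz on $B(\bar x,2r_0)\subset U$. Fix $0<r<r_0$ and choose $N$ with $\|\bar x-P_N\bar x\|<r$. For $x\in B(\bar x,r)$ and $n>N$ we have
$$\|\gamma_n(x,t)-\bar x\|<2r,\qquad \sum_{k>N}\|x_k\|<2r .$$
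Put $g_n(x):=h_n(x)-\langle W(\bar x),x_n\rangle$. For $x,u\in B(\bar x,r)$ and $n>N$ it follows that
$$|g_n(x)-g_n(u)|\le2Lr\|x_n-u_n\|+L\|x-u\|\,\|u_n\| .$$
Thus $\sum_{n>N}g_n$ is $4Lr$-Lipschitz on $B(\bar x,r)$. The difference
$$h(x)-\sum_{n>N}g_n(x)=f(0)+\sum_{n\le N}h_n(x)+\langle W(\bar x),x-P_Nx\rangle$$
is $C^1$. As $r$ is arbitrarily small, $h$ is strictly differentiable at $\bar x$. □

**Remark 3.2.** On $\ell_1$ the factor $\varepsilon'$ in (3.1) cannot be replaced by a number smaller than ε. Indeed, $f=\varepsilon\|\cdot\|$ is ε-smooth with $V=0$. If $|f-h|\le c\|\cdot\|$ with $c<\varepsilon$, then $h(0)=0$ and $h\ge(\varepsilon-c)r$ on the sphere of radius $r$. For small $r$ this contradicts Lemma 2.3.

The next statement supplies many asymptotically smooth functions.

**Proposition 3.3.** *A function $f$ that is Fréchet differentiable at every point of an open subset $U$ of a separable Banach space is asymptotically smooth on $U$.*

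**Proof.** Fix $\varepsilon>0$. Call an open set $O\subset U$ *good* if, for all $\varepsilon'>\varepsilon$ and $\delta>0$, there is an $\varepsilon'$-smooth $g$ on $O$ with $|f-g|\le\delta$. We must show that $U$ is good.

The union $O$ of all good sets is good. To see this, construct as in (3.2) a countable locally finite partition of unity $(\theta_j)$ on $O$ such that $\theta_j$ is $L_j$-Lipschitz and has its support in a good set $O_j$. Given $\varepsilon'$ and δ, take $\varepsilon''\in(\varepsilon,\varepsilon')$. Choose $\varepsilon''$-smooth functions $g_j$ on $O_j$, with fields $V_j$, such that
$$|g_j-f|\le\delta_j\le\delta,\qquad \sum_j L_j\delta_j\le\varepsilon'-\varepsilon''.$$
For $g:=\sum\theta_jg_j$ and $u$ near $x$ we have
$$g(u)-g(x)=\sum_j\theta_j(u)\big(g_j(u)-g_j(x)\big)+\sum_j\big(\theta_j(u)-\theta_j(x)\big)\big(g_j(x)-f(x)\big).$$
Hence $\sum\theta_jV_j$ is an $\varepsilon'$-gradient field of $g$, and $|f-g|\le\delta$.

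Suppose that $F:=U\setminus O$ is nonempty. Let $F_m$ consist of those $x\in F$ for which $B(x,2/m)\subset U$ and
$$|f(u)-f(x)-\langle f'(x),u-x\rangle|\le\tfrac\varepsilon5\|u-x\|\quad\text{whenever }\|u-x\|\le1/m .$$
By Baire's theorem, there are $m$ and an open ball $B\subset U$ of diameter at most $1/(2m)$ such that $F_m\cap B$ is dense in $F\cap B\ne\emptyset$. Let $x,x'\in F_m\cap B$. Estimating $f(x+v)-f(x)$, with $\|v\|=1/(2m)$, from both points gives $\|f'(x)-f'(x')\|\le4\varepsilon/5$. If $x^*$ is one of these derivatives, then $f-x^*$ is ε-Lipschitz on $F_m\cap B$, and hence on $F\cap B$. By Lipschitz extension, there is $f_0$ on $B$ that agrees with $f$ on $F\cap B$ and for which $f_0-x^*$ is ε-Lipschitz.

Let $g$ be $\varepsilon'$-smooth on $O$, with field $V$ and $|f-g|\le\delta$. Take a $C^1$ function χ on $\mathbb R$ with $0\le\chi'\le1$, $\chi=0$ on $[-2\delta,2\delta]$, and $|\chi(s)-s|\le3\delta$. Put
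$$\tilde g:=f_0+\chi\circ(g-f_0)\ \text{ on }B\cap O,\qquad \tilde g:=f_0\ \text{ on }B\cap F.$$
Then $|\tilde g-f|\le4\delta$, and $\tilde g=f_0$ near every point of $B\cap F$. The mapping $x^*+\chi'(g-f_0)(V-x^*)$, extended by $x^*$ on $B\cap F$, is continuous. By the mean value theorem for χ, it is an $\varepsilon'$-gradient field of $\tilde g$. Thus $B$ is good, which contradicts $B\cap F\ne\emptyset$. □

**Corollary 3.4.** *Let $X$ be as in Theorem 3.1, for instance $X=\ell_1$. Every asymptotically smooth function on a bounded open ball of $X$ is a uniform limit of strictly differentiable functions. This holds in particular for every Fréchet differentiable function on the ball.*

**Proof.** Combine Theorem 3.1, after a translation, with Proposition 3.3. □

## 4. Instability in $C$, $L^1$ and $L^\infty$

The counterexamples are series of nonnegative smooth functions. Throughout this section $1<p<\infty$. We first give a condition on the tails under which the sum is asymptotically smooth.

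**Lemma 4.1.** *Let $\varphi_n\ge0$ be $C^1$ functions on $X$, and put $R_n:=\sum_{k\ge n}\varphi_k$. Suppose that $R_n\le Ct_n^p$ for all $n$, where the functions $t_n$ are 1-Lipschitz and decrease pointwise to zero. Then $\varphi:=\sum_n\varphi_n$ is asymptotically smooth on $X$.*

**Proof.** For $\delta>0$ put
$$\chi_n:=\min\{1,\max\{0,t_n/\delta-1\}\},\qquad g:=\sum_n\chi_n\varphi_n,\qquad V:=\sum_n\chi_n\varphi_n' .$$
Both sums are locally finite, so $g$ and $V$ are continuous. Only indices with $t_n<2\delta$ contribute to $\varphi-g$. Hence $0\le\varphi-g\le C(2\delta)^p$.

Fix $x$ and let $N$ be the first index with $t_N(x)<3\delta$. For $n<N$ we have $\chi_n=1$ near $x$. Thus, for $u$ near $x$,
$$g(u)-g(x)=\sum_n\chi_n(u)\big(\varphi_n(u)-\varphi_n(x)\big)+\sum_{n\ge N}\big(\chi_n(u)-\chi_n(x)\big)\varphi_n(x).$$
The first sum equals $\langle V(x),u-x\rangle+o(\|u-x\|)$. The second has modulus at most $\delta^{-1}R_N(x)\|u-x\|$. Therefore $g$ is $(3^pC\delta^{p-1})$-smooth. Let $\delta\to0$. □

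Next we describe a set along which strictly differentiable functions cannot be forced to increase. Let $Y$ and Σ be as in Lemma 2.3, with $Y$ separable, and let $(\sigma_k)_{k\ge1}$ be dense in Σ. Suppose we are given a bounded family $(e_{nk})_{n,k\ge1}$ in $X$ and uniformly bounded linear operators $I_n:Y\to X$ such that, for finite sums,
$$\Big\|\sum_n\rho_nI_ny_n\Big\|\le C\Big(\sum_n|\rho_n|^p\Big)^{1/p}\quad\text{whenever }y_n\in\Sigma . \tag{4.1}$$
Put
$$v_{n,0}:=0,\qquad v_{n,\pm k}:=n^{-1/p}I_n\sigma_k\pm n^{-1}e_{nk}\quad(k\ge1).$$
For sequences $c,c'$ of integers define
$$d(c,c'):=\sum_{c_n\ne c_n'}\frac1n,\qquad w(c):=d(c,0),\qquad x(c):=\sum_nv_{n,c_n}.$$
By (4.1), the last series converges when $w(c)<\infty$. For such sequences and some constant $C'$,
$$\|x(c)-x(c')\|\le C'\big(d(c,c')^{1/p}+d(c,c')\big). \tag{4.2}$$
For $s>0$ and $N\ge1$, let $\mathcal C(s,N)$ be the set of all $c$ with $w(c)\le s$ and $c_n=0$ for $n<N$. It is complete in the metric $d$: a Cauchy sequence is eventually constant in each coordinate, and Fatou's lemma applies.

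**Lemma 4.2.** *Let $h$ be bounded and $C^1$ on an open set containing $x(\mathcal C(s,N))$. Then*
$$\inf\{h(x(c))\mid c\in\mathcal C(s,N),\ w(c)=s\}\le h(0).$$

**Proof.** Let $\eta>0$. Apply Ekeland's principle to $c\mapsto h(x(c))-2\eta w(c)$ on $\mathcal C(s,N)$, starting from $0$ with slope η. Let $c$ be the resulting sequence and put $x=x(c)$. Then $h(x)\le h(0)+2\eta s$, so it suffices to prove that $w(c)=s$.

Suppose that $w(c)<s$. Since $\sum1/n=\infty$, we have $c_n=0$ for infinitely many $n$. For large such $n$, changing $c_n$ keeps the sequence in $\mathcal C(s,N)$. Therefore
$$h(x+v_{n,k})-h(x)\ge\eta/n\quad\forall k\ne0. \tag{4.3}$$
On the other hand, for large $n$ we can apply Lemma 2.3 to $y\mapsto h(x+n^{-1/p}I_ny)$. It gives $k\ge1$ with
$$h(x+n^{-1/p}I_n\sigma_k)<h(x)+\frac\eta{2n}.$$
Choose the sign so that $\langle h'(x),\pm e_{nk}\rangle\le0$. Strict differentiability at $x$ gives, for large $n$ and uniformly in $k$,
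$$h(x+v_{n,\pm k})-h(x+n^{-1/p}I_n\sigma_k)\le\frac\eta{2n}.$$
The last two inequalities contradict (4.3). □

We now build an asymptotically smooth function that takes the value $w(c)$ at $x(c)$. The small displacement $\pm n^{-1}e_{nk}$ records which $\sigma_k$ was used. This record lets us recognize the step $v_{n,\pm k}$ by finitely many linear functionals.

**Theorem 4.3.** *Let $X$ be a Banach space that contains either $L^1$, or $\ell_p(Y)$ for some $1<p<\infty$ and some non-Asplund space $Y$. Then there is an asymptotically smooth function $\varphi:X\to[0,1]$ such that*
$$\sup_{x\in B(0,1)}|\varphi(x)-h(x)|\ge\tfrac12$$
*for every function $h$ that is strictly differentiable at all points of $B(0,1)$.*

**Proof.** *Step 1: operators and functionals.* There are a pair $Y,\Sigma$ as in Lemma 2.3, with $Y$ separable, and uniformly bounded operators $J_n:Y\to X$ that satisfy (4.1) and, for all finite sums,
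$$\Big(\sum_n\|y_n\|^p\Big)^{1/p}\le\Big\|\sum_nJ_ny_n\Big\|\qquad(y_n\in Y). \tag{4.4}$$
For $\ell_p(Y)$, pass to a separable non-Asplund subspace of $Y$ and use the coordinate injections. For $L^1$, take $p=2$ and $Y=L^1$, and use $y\mapsto r_n\otimes y\in L^1([0,1]^2)\cong L^1$, where $r_n$ are the Rademacher functions. Orthogonality in $L^2$ gives (4.1). The inequalities of Khintchine and Minkowski give, with an absolute constant $\kappa>0$,
$$\Big\|\sum r_n\otimes y_n\Big\|_1\ge\kappa\int\Big(\sum y_n^2\Big)^{1/2}\ge\kappa\Big(\sum\|y_n\|_1^2\Big)^{1/2}.$$
In both cases, compose with the embedding into $X$ and multiply by a constant.

Let $Z$ be the closed span of the ranges of the $J_n$. By (4.4), there is a contraction $Q=(Q_n):Z\to\ell_p(Y)$ with $Q_nJ_n=\mathrm{Id}$ and $Q_nJ_m=0$ for $m\ne n$. Using a basic sequence, choose a biorthogonal system $(a_k,a_k^*)_{k\ge1}$ in $Y$ with $\|a_k^*\|\le1$ and $\sup\|a_k\|<\infty$. Choose also $\sigma_k^*\in Y^*$ with $\|\sigma_k^*\|=\langle\sigma_k^*,\sigma_k\rangle=1$. Set $a_{-k}^*=-a_k^*$ and $\sigma_{-k}^*=\sigma_k^*$.

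We use the construction preceding Lemma 4.2 with
$$I_n:=J_{2n},\qquad e_{nk}:=J_{2n-1}a_k,\qquad \mathcal C:=\mathcal C(1,1).$$
By a *pair* we mean $(n,k)$ with $n\ge1$ and $k\in\mathbb Z\setminus\{0\}$. Let $z_{nk}^*\in X^*$ be an extension of $a_k^*\circ Q_{2n-1}$ of norm at most $1$. For $c\in\mathcal C$,
$$\langle z_{nk}^*,x(c)\rangle=1/n\ \text{ if }c_n=k,\qquad \langle z_{nk}^*,x(c)\rangle\le0\ \text{ otherwise}. \tag{4.5}$$

Call a nonempty finite set $F$ of pairs *admissible* if its first entries are distinct, and put $w(F):=\sum_{(n,k)\in F}1/n$. Let $1/p+1/q=1$. Let $x_F^*\in X^*$ be a norm-preserving extension of
$$w(F)^{-1/q}\sum_{(n,k)\in F}n^{-1/q}\,\sigma_k^*\circ Q_{2n}.$$
Hölder's inequality gives $|\langle x_F^*,x\rangle|^p\le\sum_{(n,k)\in F}\|Q_{2n}x\|^p$ for $x\in Z$, so $\|x_F^*\|\le1$. If admissible sets $F_1,F_2,\dots$ have pairwise disjoint sets of first entries, the same inequality gives
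$$\sum_i|\langle x_{F_i}^*,x(c)\rangle|^p\le w(c)\le1\quad\forall c\in\mathcal C. \tag{4.6}$$
Direct computation also shows that
$$\langle x_F^*,x(c)\rangle=w(F)^{1/p}\quad\text{if }c_n=k\text{ for all }(n,k)\in F. \tag{4.7}$$

*Step 2: the summands.* Enumerate all pairs as $(n_j,k_j)$, $j\ge1$. Let $\Lambda_j$ be the finite set consisting of the functionals $z^*_{n_ik_i}$ with $i\le j$ and of the functionals $x_F^*$ with $F$ an admissible subset of the first $j$ pairs. Put
$$\eta_j:=\big(4j\max_{i\le j}n_i\big)^{-1}.$$
Call $c\in\mathcal C$ a *$j$-witness* for $u\in X$ if
$$c_{n_j}=k_j\quad\text{and}\quad|\langle x^*,u-x(c)\rangle|<\eta_j\ \text{ for all }x^*\in\Lambda_j .$$
Composing the functionals in $\Lambda_j$ with a smooth cutoff function on $\mathbb R^{\Lambda_j}$, we obtain a smooth $b_j:X\to[0,1]$ with two properties:

- $b_j(x(c))=1$ whenever $c\in\mathcal C$ and $c_{n_j}=k_j$;
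- every $u$ with $b_j(u)\ne0$ has a $j$-witness.

We say that the $j$th pair is *active* at $u$ if $b_j(u)\ne0$. Witnesses have the following consistency property.

(W) *Let $i\le j$, let the $i$th pair be active at $x$, and let $\|u-x\|\le1/(2n_i)$. Then every $j$-witness $c$ for $u$ satisfies $c_{n_i}=k_i$.*

Indeed, (4.5) gives $\langle z^*_{n_ik_i},x\rangle>1/n_i-\eta_i$. Hence
$$\langle z^*_{n_ik_i},x(c)\rangle>\frac1{n_i}-\eta_i-\frac1{2n_i}-\eta_j\ge0,$$
and (W) follows from (4.5) again.

For fixed $n$, property (W) shows that the sets $\{b_j\ne0\}$ with $n_j=n$ are at mutual distance at least $1/(2n)$. Therefore
$$\varphi_n:=\frac1n\sum_{j:\ n_j=n}b_j$$
is smooth and takes values in $[0,1/n]$. Put $\varphi:=\sum_n\varphi_n$.

Any nonempty finite set $F$ of pairs active at one point is admissible. Applying (W) to a witness for its last pair gives $w(F)\le1$. Thus $0\le\varphi\le1$. By (4.5), the pair $(n,k)$ is active at $x(c)$ only if $c_n=k$. Consequently
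$$\varphi(x(c))=w(c)\quad\forall c\in\mathcal C. \tag{4.8}$$

*Step 3: the tails.* With $R_n=\sum_{k\ge n}\varphi_k$, define
$$t_n(x):=\sup_{u\in X}\Big(\tfrac13R_n(u)^{1/p}-\|x-u\|\Big).$$
These functions are nonnegative, 1-Lipschitz and nonincreasing in $n$, and $R_n\le3^pt_n^p$. We claim that $t_n(x)\to0$ for every $x$.

Suppose instead that $t_n(x)>\alpha>0$ for all $n$. We can then choose points $u_i$ and admissible sets $F_i$ of pairs active at $u_i$, with pairwise disjoint sets of first entries, such that
$$\tfrac13m_i>\alpha+\|x-u_i\|,\qquad m_i:=w(F_i)^{1/p}\in(3\alpha,1].$$
Let $j(i)$ be the number of the last pair in $F_i$. Passing to a subsequence, we may assume that $j(i)$ increases, that $\eta_{j(i)}\le\alpha/2$, and that $m_l\le2m_i$ for all $i,l$. Then
$$\|u_i-u_l\|<m_i-2\alpha .$$

Let $c^i$ be a $j(i)$-witness for $u_i$. By (W) and (4.7), we have $\langle x^*_{F_i},u_i\rangle>m_i-\alpha/2$. If $i<l$, then $x^*_{F_i}\in\Lambda_{j(l)}$, and so
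$$\langle x^*_{F_i},x(c^l)\rangle>\langle x^*_{F_i},u_i\rangle-\|u_i-u_l\|-\alpha/2>\alpha .$$
Now (4.6) gives $(l-1)\alpha^p\le1$ for every $l$, which is impossible. The claim follows, and Lemma 4.1 shows that φ is asymptotically smooth.

*Step 4: the lower bound.* By (4.2), the set $x(\mathcal C)$ lies in some ball $B(0,R)$. Let $h$ be $C^1$ on this ball with $|\varphi-h|\le\beta<\infty$. By (4.8), we have $h(0)\le\beta$, and $h(x(c))\ge1-\beta$ whenever $w(c)=1$. Lemma 4.2 gives $1-\beta\le\beta$. The function $x\mapsto\varphi(Rx)$ therefore has all the required properties. □

Theorems 3.1 and 4.3 together settle the question for the following families of spaces.

**Corollary 4.4.** *Let $X$ be a space in the left column of the table, where $K$ is a compact metric space, $\mu$ is a σ-finite measure, $Y$ is separable, and $1<p<\infty$. The following are equivalent.*

(a) *For every $\varepsilon>0$, each ε-smooth function on $B(0,1)$ has uniform distance at most ε from the strictly differentiable functions on $B(0,1)$.*

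(b) *Each asymptotically smooth function on $B(0,1)$ is a uniform limit of strictly differentiable functions.*

(c) *The condition in the right column holds.*

| $X$ | Condition |
|---|---|
| $C(K)$ | $K$ is countable |
| $L^1(\mu)$ | $\mu$ is purely atomic |
| $L^\infty(\mu)$ | $X$ is finite dimensional |
| $\ell_p(Y)$ or $L^p([0,1];Y)$ | $Y^*$ is separable |

**Proof.** Under (c), either $X^*$ is separable or $X$ is isometric to $\ell_1$, so Theorem 3.1 gives (a). Clearly (a) implies (b).

Suppose that (c) fails. In the first three rows, $X$ contains $C[0,1]$, $L^1$ and $\ell_\infty$, respectively, and each of these contains $L^1$. In the last row, $X$ contains $\ell_p(Y)$ and $Y$ is not Asplund. Theorem 4.3 shows that (b) fails. □

## 5. A Lipschitzian example and its sum rule

When the relevant subspace is complemented, the counterexample can be given by a formula and made Lipschitzian. It then shows that the sum rule for the limiting subdifferential reaches beyond uniform limits of strictly differentiable functions.

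**Theorem 5.1.** *Let $1<p<\infty$, and let $X$ be a separable Banach space with a complemented subspace isomorphic to $\ell_p(\ell_1)$, for instance $\ell_p(\ell_1)$ or $L^p([0,1];L^1)$. There is a function $\varphi:X\to\mathbb R$ with the following properties.*

(i) *It is Lipschitz on bounded sets and asymptotically smooth on $X$.*

(ii) *There is no open ball on which it is a uniform limit of strictly differentiable functions.*

(iii) *For every $\lambda\in\mathbb R$, every $\bar x\in X$, and every $\psi:X\to(-\infty,\infty]$ that is finite at $\bar x$ and l.s.c. around it,*
$$\partial(\lambda\varphi+\psi)(\bar x)\subset\partial(\lambda\varphi)(\bar x)+\partial\psi(\bar x). \tag{5.1}$$

**Proof.** The assertions are invariant under isomorphisms. Since $\ell_p(\ell_1)$ is isomorphic to its product with $\ell_1$, we may assume that
$$X=\ell_p(\ell_1)\times\ell_1(\mathbb N^2)\times X_0$$
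with the sum norm. Write $x=(y,z,x_0)$, where $y=(y_n)$ and $z=(z_{nk})$. Let $(\sigma_k)$ be dense in the unit sphere of $\ell_1$, with norming functionals $\sigma_k^*$. Take a smooth $\theta:\mathbb R\to[0,1]$ with $\theta=0$ on $(-\infty,1/2]$, $\theta=1$ on $[1,\infty)$, and $|\theta'|\le3$. Define
$$\varphi_n(x):=\frac2n\cdot\frac{\sum_k\theta(n|z_{nk}|)\,\theta\big(n^{1/p}\langle\sigma_k^*,y_n\rangle\big)}{1+\sum_k\theta(n|z_{nk}|)},\qquad \varphi:=\sum_n\varphi_n .$$

We first verify (i). The sums over $k$ are locally finite, so each $\varphi_n$ is smooth. We have $0\le\varphi_n\le2/n$, and $\varphi_n$ vanishes together with its derivative when $\|y_n\|\le n^{-1/p}/2$. Hence, with $C=2^{p+1}$,
$$R_n:=\sum_{k\ge n}\varphi_k\le Ct_n^p,\qquad t_n(x):=\Big(\sum_{k\ge n}\|y_k\|^p\Big)^{1/p}. \tag{5.2}$$
By Lemma 4.1, φ is asymptotically smooth. Differentiation gives
$$\Big|\frac{\partial\varphi_n}{\partial z_{nk}}\Big|\le6,\qquad \Big\|\frac{\partial\varphi_n}{\partial y_n}\Big\|\le6\,(2\|y_n\|)^{p-1}.$$
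The derivatives of the partial sums $S_n:=\sum_{k<n}\varphi_k$ thus have norm at most $6\max\{1,(2\|y\|)^{p-1}\}$. Therefore φ is Lipschitz on bounded sets.

For (ii), use the construction preceding Lemma 4.2, with the coordinate injections $I_n$ into $\ell_p(\ell_1)$ and the unit vectors $e_{nk}$ of $\ell_1(\mathbb N^2)$. Any open ball $B$ contains a point $a$ whose coordinates $y_n$ and $z_{nk}$ vanish for all $n\ge N$, for some $N$. Choose $s>0$ so small that $a+x(\mathcal C(s,N))\subset B$. The definition of φ gives
$$\varphi(a+x(c))=\varphi(a)+w(c)\quad\forall c\in\mathcal C(s,N).$$
As in Step 4 above, Lemma 4.2 implies that $\sup_B|\varphi-h|\ge s/2$ for every $C^1$ function $h$ on $B$.

To prove (iii), let $\varepsilon>0$ and $x^*\in\hat\partial_\varepsilon(\lambda\varphi+\psi)(x)$, where ψ is finite at $x$ and l.s.c. around it. On a small closed ball $D$ centered at $x$, the function
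$$G:=\lambda\varphi+\psi-x^*+2\varepsilon\|\cdot-x\|$$
is l.s.c. and attains its minimum at $x$. Put
$$G_n:=\lambda S_n+|\lambda|Ct_n^p+\psi-x^*+2\varepsilon\|\cdot-x\| .$$
By (5.2), we have $G_n\ge G$ and $G_n(x)\to G(x)$. Ekeland's principle gives points $u_n$ that minimize $G_n+\varepsilon\|\cdot-u_n\|$ on $D$ and satisfy
$$G(x)\le G(u_n)\le G_n(u_n)\le G_n(x)-\varepsilon\|u_n-x\| .$$
It follows that $u_n\to x$, $\psi(u_n)\to\psi(x)$ and $t_n(u_n)\to0$. For large $n$, the point $u_n$ is interior to $D$ and $|\lambda|Ct_n^p$ is ε-Lipschitz near it. Consequently
$$x^*-\lambda S_n'(u_n)\in\hat\partial_{4\varepsilon}\psi(u_n).$$

Let $\tilde u_n$ be obtained from $u_n$ by setting $y_k=0$ for $k\ge n$. Then $\tilde u_n\to x$, and $0\le R_n\le C\|\cdot-\tilde u_n\|^p$ by (5.2). Hence φ is Fréchet differentiable at $\tilde u_n$, with $\varphi'(\tilde u_n)=S_n'(\tilde u_n)=S_n'(u_n)$. We have proved that
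$$x^*-\lambda\varphi'(\tilde u_n)\in\hat\partial_{4\varepsilon}\psi(u_n)\quad\text{for all large }n. \tag{5.3}$$

Now let $x^*\in\partial(\lambda\varphi+\psi)(\bar x)$, and apply (5.3) to each term of a sequence defining $x^*$. We obtain $\varepsilon_k\downarrow0$, functionals $x_k^*\xrightarrow{w^*}x^*$, and points $u_k,\tilde u_k\to\bar x$ with $\psi(u_k)\to\psi(\bar x)$ such that
$$x_k^*-\lambda\varphi'(\tilde u_k)\in\hat\partial_{4\varepsilon_k}\psi(u_k).$$
The sequence $\lambda\varphi'(\tilde u_k)$ is bounded by (i). Since $X$ is separable, a subsequence converges weak-star to some $v^*$. Then $v^*\in\partial(\lambda\varphi)(\bar x)$ and $x^*-v^*\in\partial\psi(\bar x)$, which proves (5.1). □

**Remark 5.2.**

(a) The ε-smooth approximants in Theorem 4.3 are locally Lipschitzian by Proposition 2.2, but their limit is only shown to be continuous. We do not know whether a Lipschitzian limit with the same property exists on $C[0,1]$, $L^1$ or $L^\infty$.

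(b) The proof of Lemma 4.2 uses strict differentiability. It does not exclude approximation by functions that are merely Fréchet differentiable.

(c) Theorems 3.1 and 4.3 do not cover all Banach spaces. An intrinsic description of the spaces in which strict differentiability is stable remains open.
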